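\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\NN}{\mathbb N}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\dd}{\mathrm d}
\newcommand{\mup}{\overline m}
\newcommand{\mlo}{\underline m}
\newcommand{\MF}{\mathrm{MF}}

\title{Interference Queueing Networks:\\
The Symmetric Replica Mean-Field Limit by Counting Departures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the replica mean-field theorem of Sarotte, Soprano-Loto and Baccelli for identical, equally spaced queues on a torus, served at the Shannon rate. The theorem states that the limiting McKean--Vlasov equation is well posed and that, from i.i.d.\ initial queue lengths, the $K$-replica system propagates chaos on bounded time intervals. We trap the replicas between two families of independent queues, and a count of departures shows that the two families coincide. This gives existence, uniqueness and convergence together, with no fixed-point theorem, Lipschitz estimate or Gr\"onwall inequality. The argument is qualitative. It yields convergence in total variation for any fixed finite set of queues, and needs no moment assumption. We also derive the stability region, apart from the critical arrival rate, from one test function. Finally, we show that below the critical rate the mean-field system converges to equilibrium.
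\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}

The aim of this paper is to derive the replica mean-field limit of an interference queueing network from an elementary property of a single queue: given the same input, a slower server completes no more jobs than a faster one.

The network is that of Sarotte, Soprano-Loto and Baccelli \cite{SSB}. It has $N$ transmitters on a torus, each with its own queue. A transmitter interferes with the others exactly when its queue is non-empty. To obtain a tractable approximation, one takes $K$ replicas of the network and averages the interference over them. The central result of \cite{SSB} is that, as $K\to\infty$, the queues become independent and solve a well-posed McKean--Vlasov equation. In that equation the service rate is $G(m(t))$, where $m(t)$ is the probability that a queue is busy and $G$ is given by Shannon's formula.

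Two features of $G$ drive our proof.
\begin{itemize}
\item \textbf{More activity slows each server.} The rate $G(x)$ is non-increasing in the busy probability $x$.
\item \textbf{More activity raises the throughput.} The mean departure rate $xG(x)$ is strictly increasing.
\end{itemize}
Suppose that the equation had two solutions with the same input, one busier than the other. By the first feature, the busier one would complete no more jobs. By the second, it would complete strictly more on average. We show that this contradiction proves the whole theorem, including existence and propagation of chaos.

\subsection{Related Work}

Replica limits that retain the geometry of a network were developed for neural models in \cite{BT}. The proof in \cite{SSB} follows Sznitman's scheme \cite{Szn} and has two stages. The limit is first built by Banach's theorem on a short time interval and extended by restarting. The replicas are then coupled to it, and a variance bound and Gr\"onwall's lemma control their distance. For bounded jump rates, the shortest form of this scheme that we know replaces the distance between two paths by the probability that they have separated. See Monmarch\'e \cite{Mon}, where well-posedness again comes from a contraction under a Lipschitz assumption. We take the Poisson construction and the map $\Phi$ below from \cite{SSB}. Our inequality \eqref{eq:order} is a one-sided form of the separation bound used in \cite{Mon}.

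The other ingredients also have precedents. Proving convergence by comparing an upper and a lower limit is the method of Barles and Perthame for viscosity solutions \cite{BP}; see also \cite{BS}. The upper and lower limits in probability that we use are those of Han and Verd\'u \cite{HV}. Monotonicity is combined with a balance of jobs in \cite[Section~8]{SBF}, to prove a uniqueness result for stationary regimes, and in \cite{BMP}, to study the long-time behavior of mean-field Aloha. The growth of $xG(x)$ is the scalability condition of Yates \cite{Yates} for the load $\lambda/G(x)$. What we add is the use of such a balance on a finite time interval, to construct the limit and prove convergence to it in one step.

Stability of queues with coupled service rates is treated in much greater generality in \cite{BJL}, by stochastic comparison.

\subsection{Contributions}

Our main contribution is a new proof of \cite[Theorems~3.14--3.16]{SSB}, which we state together as Theorem~\ref{thm:main}. Its probabilistic tools are the compensation formula for a Poisson measure and the weak law of large numbers. There is no separate construction of the limit, and one line of inequalities, \eqref{eq:count}, replaces both the contraction and the Gr\"onwall estimate. The theorem holds for every arrival rate, and the finite-mean assumption of \cite{SSB} is dropped.

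The proofs in \cite{SSB} also produce an error bound of order $K^{-1/2}$, which is not part of their statements. Our argument gives no rate by itself. Section~\ref{sec:ext} recovers this order by the classical computation.

We add two short complements. First, we reprove the stability theorem \cite[Theorem~3.1]{SSB} directly from the generator, with no coupling. The exponential test function that \cite{SSB} uses for exponential ergodicity turns out to handle both sides of the threshold. Second, we show that the mean-field system converges to equilibrium below the threshold. This recovers \cite[Lemma~3.17 and Theorem~3.18]{SSB} and gives a qualitative answer to the last open question in \cite[Section~5.2]{SSB}. We do not revisit the other results of that paper.

\subsection{Structure of the paper}

Section~\ref{sec:setting} defines the systems. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. The proof of the main theorem is Section~\ref{sec:proof-main}, which depends only on Section~\ref{sec:setting}. Section~\ref{sec:ext} treats variants and lists some questions.

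\section{Setting, notation, and assumptions}\label{sec:setting}

\subsection{The service rate}

Write $\NN=\{0,1,\dots\}$ and $[n]=\{1,\dots,n\}$. The sites $i\in[N]$ are equally spaced on a torus with circular distance $d$, and $\ell>0$ is the path loss function. The maximal interference $\xi=\sum_{j\neq i}\ell(d(i,j))$ is the same at every site. Put $w_{ij}=\ell(d(i,j))/\xi$ for $j\ne i$ and $w_{ii}=0$, so that $\sum_jw_{ij}=1$. (If $N=1$, then $\xi=0$ and we put $w_{11}=1$.)

Jobs arrive at each queue at rate $\lambda>0$ and have exponential sizes of mean one. For a bandwidth $B>0$ and an activity level $x\in[0,1]$, the Shannon rate and the throughput are
\[
G(x)=B\log_2\Bigl(1+\frac1{1+\xi x}\Bigr),
\qquad
h(x)=xG(x)=\frac{B}{\ln2}\int_1^2\frac{x}{s+\xi x}\,\dd s .
\]
The lowest service rate is $\mu^*=G(1)$. From these formulas,
\begin{equation}\label{eq:H}
G\text{ is positive, continuous and non-increasing, and }h\text{ is strictly increasing.}
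\end{equation}

\subsection{Description of the system and notation}

\subsubsection{Markovian description}

We index queue $i$ of replica $l$ by $v=(l,i)$. In a configuration $x=(x_v)$ of queue lengths, the activity seen at site $i$ is
\[
Y_i^K(x)=\frac1K\sum_{l=1}^K\sum_{j=1}^Nw_{ij}\,\ind{x_{l,j}>0}\in[0,1].
\]

\begin{definition}[$K$-replica system]
The $K$-replica system $q^K$ is the Markov chain on $\NN^{[K]\times[N]}$ in which $x_{l,i}$ increases by one at rate $\lambda$ and, if positive, decreases by one at rate $G(Y_i^K(x))$. The original network $Q$ is the case $K=1$.
\end{definition}

\subsubsection{Dynamical description}

Give each $v=(l,i)$, $l\ge1$, a Poisson process $A_v$ of rate $\lambda$ and a Poisson measure $D_v$ of intensity $\dd t\,\dd u$ on $\mathbb R_+^2$. These drivers are mutually independent, and independent of the family of initial values $(q_v(0))_v$. All initial values have the same law $\nu$ on $\NN$. We use the filtration generated by the initial values and the drivers, and the convention $q_v(0^-)=q_v(0)$.

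For a predictable process $a$ with values in $[0,1]$, the \emph{queue driven by $a$} is
\begin{equation}\label{eq:driven}
q_v^a(t)=q_v(0)+A_v[0,t]-\int_0^t\!\int_{\mathbb R_+}\ind{q_v^a(s^-)>0}\,\ind{u\le G(a(s))}\,D_v(\dd s,\dd u).
\end{equation}
Only the points of $D_v$ with $u\le G(0)$ matter. Almost surely, these points and the arrivals occur at distinct, locally finite times. So \eqref{eq:driven} has exactly one solution, obtained point by point, and at any fixed time this solution almost surely does not jump. The same point-by-point construction realizes the replica system as
\[
q^K_{l,i}=q_{l,i}^{\,y_i^K},\qquad y_i^K(t)=Y_i^K\bigl(q^K(t^-)\bigr).
\]

\begin{definition}[McKean--Vlasov equation]
A family $q^{\MF}=(q_v^{\MF})_v$ solves the McKean--Vlasov equation if
\begin{equation}\label{eq:MV}
q_v^{\MF}=q_v^m\quad\text{for all }v,\qquad\text{where } m(t)=\PP\bigl(q_{1,1}^{\MF}(t)>0\bigr).
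\end{equation}
\end{definition}

This is the system MF1 of \cite{SSB}. The rate is written there with $m(t^-)$. This makes no difference, since the absence of fixed jump times makes $m$ continuous.

We shall use the compensation formula \cite[Chapter~VIII]{BrePP}: for every non-negative predictable $H$, $\EE\int H\,\dd D_v=\EE\iint H(t,u)\,\dd t\,\dd u$.

\section{Main Results}\label{sec:results}

\subsection{Stability Region}

The threshold for the original network is the rate at which a queue is served when all the others are busy.

\begin{theorem}[Stability region]\label{thm:stability}
The chain $Q$ is positive recurrent if $\lambda<\mu^*$ and transient if $\lambda>\mu^*$.
\end{theorem}

\subsection{Mean-field limit}

The next statement is the main theorem. It does not require stability.

\begin{theorem}[Well-posedness and propagation of chaos]\label{thm:main}
Let $\lambda>0$ and let $\nu$ be any law on $\NN$.
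\begin{enumerate}[label=\textup{(\roman*)}]
\item Equation \eqref{eq:MV} has a strong solution, and this solution is pathwise unique.
\item If the initial values are i.i.d., then for every $T>0$,
\[
\max_{v\in[K]\times[N]}\PP\bigl(q_v^K(t)\ne q_v^{\MF}(t)\text{ for some }t\le T\bigr)\xrightarrow[K\to\infty]{}0 .
\]
Moreover, for every fixed finite set $S$ of queues, the law of the paths $(q_v^K)_{v\in S}$ on $[0,T]$ converges in total variation to the law of $|S|$ independent copies of $q_{1,1}^{\MF}$.
\end{enumerate}
\end{theorem}

In words, when there are many replicas, a given queue is very likely to follow its mean-field counterpart jump for jump up to time $T$. Part (i) is \cite[Theorem~3.14]{SSB}. Convergence in total variation implies weak convergence in the Skorokhod space. Hence part (ii), with $S=\{(1,i)\}$ and $S=\{1\}\times[N]$, contains \cite[Theorems~3.15 and~3.16]{SSB}.

\subsection{Long Time behavior}

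Below the threshold, the mean-field queues settle into independent stationary $M/M/1$ queues whose throughput equals the arrival rate.

\begin{theorem}[Convergence of the mean-field system]\label{thm:long}
Let $\lambda<\mu^*$. The equation $h(x)=\lambda$ has a unique root $x^*\in(0,1)$. Put $\pi(n)=(1-x^*)(x^*)^n$ for $n\in\NN$. For every initial condition with a common marginal $\nu$, the law of $(q^{\MF}_{1,i}(t))_{i\in[N]}$ converges to $\pi^{\otimes N}$ as $t\to\infty$. Among laws with a common marginal, $\pi^{\otimes N}$ is the unique stationary one.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Stability Region}

We use two textbook criteria for an irreducible chain with bounded rates and generator $\mathcal L$; see \cite[Chapter~5]{BreMC}, applied to the uniformized chain. The chain is positive recurrent if some $U\ge0$ has $\mathcal LU$ finite everywhere and at most $-1$ outside a finite set. It is transient if some non-constant $f\ge0$ has $\mathcal Lf\le0$ everywhere.

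\begin{proof}[Proof of Theorem~\ref{thm:stability}]
The chain $Q$ is irreducible. Its service rates $\mu_i(x)=G(Y_i^1(x))$ are at least $\mu^*$, with equality when no queue is empty. Choose $z$ strictly between $1$ and $\mu^*/\lambda$, so that $\gamma=(z-1)(\mu^*/z-\lambda)>0$. For $U(x)=\sum_iz^{x_i}$,
\[
\mathcal LU(x)=\sum_i(z-1)\Bigl(\lambda-\frac{\mu_i(x)}{z}\ind{x_i>0}\Bigr)z^{x_i}.
\]

If $\lambda<\mu^*$, then $z>1$. A busy queue contributes at most $-\gamma z^{x_i}$ and an empty one contributes $\lambda(z-1)$. So $\mathcal LU\le-1$ outside a finite set.

If $\lambda>\mu^*$, then $z<1$, and $f=\min(U,1)$ is not constant. Where $U\ge1$, the function $f$ is maximal, so $\mathcal Lf\le0$. Where $U<1$, no queue is empty, so $\mathcal Lf\le\mathcal LU=-\gamma U\le0$.
\end{proof}

\subsection{Mean-field limit}\label{sec:proof-main}

Let $a$ and $b$ be predictable with values in $[0,1]$. The maps $n\mapsto n+1$ and $n\mapsto(n-1)^+$ preserve order. So the inequality $q_v^a\le q_v^b$ can first fail only at a point of $D_v$ that serves $q_v^b$ alone, that is, with $G(a(t))<u\le G(b(t))$. The probability that such a point exists is at most the mean number of such points. By the compensation formula,
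\begin{equation}\label{eq:order}
\PP\bigl(q_v^a(t)>q_v^b(t)\text{ for some }t\le T\bigr)\le\int_0^T\EE\bigl[\bigl(G(b(t))-G(a(t))\bigr)^+\bigr]\,\dd t .
\end{equation}

Call a deterministic Borel function $a:\mathbb R_+\to[0,1]$ a \emph{profile}, and define the profile
\[
\Phi a(t)=\PP\bigl(q_v^a(t)>0\bigr).
\]
The map $\Phi$ depends on the initial values only through $\nu$. By \eqref{eq:order}, if $a\le b$ almost everywhere, then $q_v^a\le q_v^b$ almost surely, and so $\Phi a\le\Phi b$ everywhere.

\begin{lemma}[Counting departures]\label{lem:count}
If two profiles satisfy $\Phi a\le a\le b\le\Phi b$, then these four functions are equal.
\end{lemma}

\begin{proof}
The queues $q_v^a\le q_v^b$ have the same initial value and the same arrivals. So $q_v^b$ has at most as many departures in $[0,T]$ as $q_v^a$. Taking means with the compensation formula gives the middle inequality in
\begin{equation}\label{eq:count}
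\int_0^Th(b)\,\dd t\le\int_0^TG(b)\,\Phi b\,\dd t\le\int_0^TG(a)\,\Phi a\,\dd t\le\int_0^Th(a)\,\dd t .
\end{equation}
The outer ones come from $b\le\Phi b$ and $\Phi a\le a$. Since $a\le b$, $h$ is strictly increasing and $T$ is arbitrary, $a=b$ almost everywhere. Hence $\Phi a=\Phi b$ everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Steps 1 and 2, the initial values are i.i.d.\ with law $\nu$.

\medskip\noindent\emph{Step 1: trapping the replicas.}
Take the lower and upper limits in probability of the activity as $K\to\infty$:
\begin{align*}
\mlo(t)&=\sup\bigl\{r\in[0,1]:\ \PP\bigl(y_i^K(t)<r\bigr)\to0\text{ for all }i\bigr\},\\
\mup(t)&=\inf\bigl\{r\in[0,1]:\ \PP\bigl(y_i^K(t)>r\bigr)\to0\text{ for all }i\bigr\}.
\end{align*}
These functions are Borel, since $r$ may be restricted to the rationals. For each $t$, $i$ and $\eta>0$, we have $\mlo(t)-\eta\le y_i^K(t)\le\mup(t)+\eta$ with probability tending to one. In particular $\mlo\le\mup$. As $G$ is continuous and non-increasing, the integrand in \eqref{eq:order} tends to zero for both pairs $(a,b)=(\mlo,y_i^K)$ and $(a,b)=(y_i^K,\mup)$. It is bounded by $G(0)$ and does not depend on the replica. Therefore the events
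\[
F_v^K=\bigl\{\,q_v^{\mlo}\le q_v^K\le q_v^{\mup}\text{ fails somewhere on }[0,T]\,\bigr\}
\]
satisfy, by bounded convergence,
\begin{equation}\label{eq:trap}
\varepsilon_K(T):=\max_{v\in[K]\times[N]}\PP(F_v^K)\xrightarrow[K\to\infty]{}0 .
\end{equation}

\medskip\noindent\emph{Step 2: the two bounds coincide.}
Fix $i$ and $t\le T$. Averaging the busy indicators gives
\begin{equation}\label{eq:average}
Y_i^K\bigl(q^{\mlo}(t^-)\bigr)-R_K\le y_i^K(t)\le Y_i^K\bigl(q^{\mup}(t^-)\bigr)+R_K,
\end{equation}
where $R_K=\frac1K\sum_{l\le K}\sum_jw_{ij}\mathbf 1_{F^K_{l,j}}$ has mean at most $\varepsilon_K(T)$. Queues driven by a given profile are i.i.d. By the weak law of large numbers, the two sides of \eqref{eq:average} converge in probability to $\Phi\mlo(t)$ and $\Phi\mup(t)$. Since $i$, $t$ and $T$ are arbitrary, the definitions of $\mlo$ and $\mup$ give
\[
\Phi\mlo\le\mlo\le\mup\le\Phi\mup .
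\]
By Lemma~\ref{lem:count}, $\mlo$ and $\mup$ are the same profile $m$, and $\Phi m=m$.

\medskip\noindent\emph{Step 3: conclusion.}
Suppose that also $\Phi m'=m'$. Since $\Phi$ is monotone, Lemma~\ref{lem:count} applies to $a=\min(m,m')$ and $b=\max(m,m')$, and so $m'=m$. For any initial values with marginal $\nu$, independent or not, the solutions of \eqref{eq:MV} are exactly the families driven by a fixed point of $\Phi$. Thus $(q_v^m)_v$ is the only solution. It is strong, because \eqref{eq:driven} builds it from the initial values and the drivers. This proves (i).

For (ii), we now have $q_v^{\mlo}=q_v^{\mup}=q_v^{\MF}$, so \eqref{eq:trap} is the first assertion. The paths $(q_v^{\MF})_{v\in S}$ are i.i.d., and they agree with $(q_v^K)_{v\in S}$ on $[0,T]$ outside an event of probability at most $|S|\,\varepsilon_K(T)$. This is the second assertion.
\end{proof}

\subsection{Long Time behavior}

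We compare a lower and an upper limit again, this time as $t\to\infty$. Recall that, from any initial law, an $M/M/1$ queue $q$ with load $\rho<1$ satisfies $\PP(q(t)\ge n)\to\rho^n$.

\begin{proof}[Proof of Theorem~\ref{thm:long}]
The function $h$ increases strictly and continuously from $0$ to $\mu^*$, which gives $x^*$. Let $m$ be as in \eqref{eq:MV}, and put $\alpha=\liminf_{t\to\infty}m(t)$ and $\beta=\limsup_{t\to\infty}m(t)$.

Let $q$ be a queue driven by $m$, with any initial law. Replacing $m$ on $[s,\infty)$ by its supremum $\beta_s$ over that interval can only lengthen the queue. After time $s$, the new queue is $M/M/1$ with load $\lambda/G(\beta_s)\le\lambda/\mu^*<1$. The infimum gives a lower bound in the same way. Letting $t\to\infty$ and then $s\to\infty$, we obtain
\begin{equation}\label{eq:tails}
\Bigl(\frac{\lambda}{G(\alpha)}\Bigr)^n\le\liminf_{t\to\infty}\PP(q(t)\ge n)\le\limsup_{t\to\infty}\PP(q(t)\ge n)\le\Bigl(\frac{\lambda}{G(\beta)}\Bigr)^n .
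\end{equation}
For the initial law $\nu$ and $n=1$, the middle terms are $\alpha$ and $\beta$. Hence $h(\beta)\le\lambda\le h(\alpha)$, which forces $\alpha=\beta=x^*$.

Since $\lambda/G(x^*)=x^*$, \eqref{eq:tails} shows that a queue driven by $m$ converges in law to $\pi$ from every initial value. Given their initial values, the $N$ mean-field queues are independent and driven by $m$. So their joint law converges to $\pi^{\otimes N}$, and no other law with a common marginal is stationary. Finally, if the initial law is $\pi^{\otimes N}$, the constant $x^*$ is a fixed point of $\Phi$, and the solution consists of independent stationary $M/M/1$ queues.
\end{proof}

\section{Extensions, variants, and open problems}\label{sec:ext}

\subsection{Possible generalizations}

The three theorems hold, with the same proofs, for every stochastic matrix $(w_{ij})$ and every $G$ satisfying \eqref{eq:H}. This covers the Shannon rate with arbitrary positive power, noise and mean job size. It also covers some rates that are not Lipschitz, such as $G(x)=2-\sqrt x$.

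When $G$ is $c$-Lipschitz, the classical Gr\"onwall computation, as in \cite{SSB}, can be appended to obtain a rate. For the Shannon rate one may take $c=B\xi/(2\ln2)$. Assume i.i.d.\ initial values. The variable $Y_i^K(q^m(t^-))$ has mean $m(t)$ and variance at most $1/(4K)$, so \eqref{eq:average} gives $\EE|y_i^K(t)-m(t)|\le\varepsilon_K(t)+1/(2\sqrt K)$. Using \eqref{eq:order} in both directions,
\[
\varepsilon_K(T)\le c\int_0^T\Bigl(\varepsilon_K(t)+\frac1{2\sqrt K}\Bigr)\dd t,
\qquad\text{and hence}\qquad
\varepsilon_K(T)\le\frac{e^{cT}-1}{2\sqrt K}.
\]

General non-increasing Lipschitz rates are mentioned in \cite[Remark~2.2]{SSB}. For these, $h$ need not increase, and the count \eqref{eq:count} is then inconclusive. Lemma~\ref{lem:count} still holds by Gr\"onwall's lemma, since \eqref{eq:order} gives $b(t)-a(t)\le\Phi b(t)-\Phi a(t)\le c\int_0^t(b-a)\,\dd s$. The proof of Theorem~\ref{thm:main} is otherwise unchanged.

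\subsection{Open problems}

We leave the following questions.
\begin{itemize}[leftmargin=2em]
\item The count \eqref{eq:count} involves no factor that grows exponentially with $T$. Does a quantitative version of it give $\varepsilon_K(T)\le CT/\sqrt K$?
\item For unequally spaced transmitters, the busy probability depends on the site. Is there a similar counting proof for such vector-valued profiles?
\item For which $N$ and $\ell$, if any, is $Q$ positive recurrent at $\lambda=\mu^*$?
\end{itemize}

\end{document}
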